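# A short proof of existence for robust utility maximization under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a market with proportional transaction costs and an arbitrary family of continuous, positive price processes. Chau and Rásonyi proved that worst-case expected utility attains its maximum in two settings: for utilities on the positive axis which are bounded above or have finite dual value functions, and for utilities on the real line which are bounded above and satisfy two growth conditions. We give short, self-contained proofs of both theorems, without a superhedging theorem or Orlicz space theory. A strictly consistent price system, of finite entropy in the second setting, is required in only one of the models.

## 1 Introduction

This paper concerns an investor who pays proportional transaction costs and does not know which price model is correct. She evaluates each strategy by its least favourable expected utility. The question is whether a best strategy exists.

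Model uncertainty is often described by a family of probability measures; see [14] for the dominated case and [13] for the non-dominated case in discrete time. Chau and Rásonyi [5], see also the talk [4], use a family of price processes on a single filtered space. Like Guasoni [9], they optimize over strategies rather than terminal wealths. They prove existence for utilities on $\mathbb R_+$ and on $\mathbb R$ (Theorems 3.6 and 4.7 of [5]).

Both of their proofs use the Ansel–Stricker theorem [1] and a Komlós-type lemma for finite variation processes, in the tradition of [10, 3]. On $\mathbb R_+$, they also need the polar characterization of superhedgeable claims, followed by an argument by contradiction as in [12]. On $\mathbb R$, they follow [16] and take a second round of convex combinations, supplied by the Delbaen–Owari compactness theorem in Orlicz spaces [7]. Czichowsky and Huwyler [6] extended the half-line result to càdlàg prices, again using a polar characterization.

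We keep the plan of [5], which is to bound the trading volume, extract a limit and verify it. Three observations remove the heavy tools.

1. On $\mathbb R_+$, we apply Fatou's lemma to $U(X)-hX$, where $X$ is terminal wealth and $h$ is a dual variable. The correction $hX$ has arbitrarily small expectation. This replaces the polar characterization and the argument by contradiction.
2. On $\mathbb R$, the supermartingale property in the definition of admissibility is equivalent to a lower bound in terms of the terminal loss. This bound passes to the limit when the losses are uniformly integrable, and Fenchel's inequality shows that they are. No dominating random variable is needed, so [7] and the second extraction disappear.
3. A parallelogram identity lets us choose a maximizing sequence which already converges. This requires neither Komlós's theorem nor a diagonal argument.

These devices have classical origins. The estimate in the second point is a de la Vallée Poussin-type argument familiar from Orlicz space theory [15], and lower bounds by martingales are used in [1, 16, 5]. The third point adapts the proof of Lemma A1.1 in [8]; compare the Hilbert space version in [2]. The control of trading volume by a strictly consistent price system is known from [3, 11]. Our contribution is to show that these elementary arguments suffice for both theorems. Only textbook measure theory and stochastic calculus are used without proof.

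Section 2 describes the market. Sections 3 and 4 treat utilities on $\mathbb R_+$ and $\mathbb R$, and Section 5 concludes. The selection lemma for strategies is proved in Section 6.

## 2 The market model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ have a right-continuous filtration, with $\mathcal F_0$ the completion of the trivial $\sigma$-field. Local martingales are taken càdlàg. Let $\Theta$ be any non-empty set and let $S^\theta$, $\theta\in\Theta$, be adapted, strictly positive, continuous processes. Fix $\lambda\in(0,1)$. In model $\theta$ the risky asset is bought at $S^\theta$ and sold at $(1-\lambda)S^\theta$. The riskless asset has price $1$.

A *strategy* is a pair $H=(H^\uparrow,H^\downarrow)$ of adapted, nondecreasing, right-continuous processes with values in $[0,\infty)$, recording cumulative purchases and sales. We set $H_{0-}=0$, so an initial trade is an atom of $dH$ at $0$. Let $\mathbf V$ be the set of strategies. The position and the trading volume are
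$$\phi:=H^\uparrow-H^\downarrow,\qquad |H|:=H^\uparrow_T+H^\downarrow_T.$$
For a fixed initial capital $x$, the cash account and the liquidation value are
$$W_t(\theta,H):=x-\int_{[0,t]}S^\theta_u\,dH^\uparrow_u+(1-\lambda)\int_{[0,t]}S^\theta_u\,dH^\downarrow_u,$$
$$W^{\rm liq}_t(\theta,H):=W_t(\theta,H)+\min\{\phi_tS^\theta_t,\,(1-\lambda)\phi_tS^\theta_t\}.$$
Both are right-continuous in $t$. The first is affine in $H$ and the second is concave. They agree at $T$ if $\phi_T=0$.

**Remark 2.1.** In [5] the initial trade is either a purchase or a sale, that is, $H^\uparrow_0\wedge H^\downarrow_0=0$. Call such strategies *netted*. Subtracting the constant $a=H^\uparrow_0\wedge H^\downarrow_0$ from both components makes any strategy netted. It leaves $\phi$ unchanged and raises $W$ by the constant $\lambda aS_0^\theta$. Hence it preserves both notions of admissibility below and does not lower utility. An optimizer in our sense therefore gives one in the sense of [5]. The slides [4] do not display the initial trade, but it cannot be omitted in general; see Example 4.4.

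**Definition 2.2.** A *$\lambda$-consistent price system* ($\lambda$-CPS) for model $\theta$ is a pair $(\tilde S,Q)$, where $Q\sim P$ is a probability and $\tilde S$ is a $Q$-local martingale such that, almost surely,
$$(1-\lambda)S^\theta_t\le\tilde S_t\le S^\theta_t\quad\text{for all }t\in[0,T].$$
It is *strictly consistent* (a $\lambda$-SCPS) if this holds with strict inequalities.

Given a $\lambda$-CPS for model $\theta$, put
$$\tilde W_t(\theta,H):=W_t(\theta,H)+\phi_t\tilde S_t,\qquad
\delta:=\inf_{t\in[0,T]}\min\{S^\theta_t-\tilde S_t,\ \tilde S_t-(1-\lambda)S^\theta_t\}.$$
The process $\tilde W$ is called $V^x$ in [4, 5]. Clearly $\tilde W\ge W^{\rm liq}$.

The next statement is Lemma 2.8 of [5], where the reader is referred to [11]. We include a proof.

**Lemma 2.3.** *For a $\lambda$-SCPS, $\delta>0$ almost surely.*

*Proof.* Let $D>0$ be either $S^\theta-\tilde S$ or $\tilde S-(1-\lambda)S^\theta$. Then $D=G+N$, with $G$ continuous and $N=\pm\tilde S$. Stopping when $S^\theta$ first reaches a level $k>S_0^\theta$ leaves each path unchanged for $k$ large. So we may assume that $G$ is bounded and $N$ is a bounded $Q$-martingale.

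Let $\tau_n:=\inf\{t:D_t<1/n\}\wedge T$ and $\tau:=\lim_n\tau_n$. By right-continuity, $B:=\{\inf_tD_t=0\}$ is contained in $B_n:=\{D_{\tau_n}\le1/n\}\in\mathcal F_{\tau_n}$. Optional sampling gives
$$E^Q[D_\tau1_B]\le E^Q[D_\tau 1_{B_n}]=E^Q[(D_{\tau_n}+G_\tau-G_{\tau_n})1_{B_n}]\le\tfrac1n+E^Q|G_\tau-G_{\tau_n}|\to0.$$
Since $D_\tau>0$, the set $B$ is null. $\square$

The following lemma gives both the bound on trading volume and a test for the supermartingale property.

**Lemma 2.4.** *Let $(\tilde S,Q)$ be a $\lambda$-CPS for model $\theta$, let $H\in\mathbf V$ and let $0\le L\in L^1(Q)$. Suppose that*
$$\tilde W_t(\theta,H)\ge-E^Q[L\mid\mathcal F_t]\quad\text{a.s.}\tag{1}$$
*for each $t$ in a dense subset of $[0,T]$ containing $T$. Then $\tilde W(\theta,H)$ is a $Q$-supermartingale and*
$$E^Q[\delta|H|]\le x+E^QL.$$

*Proof.* Let $M_t:=E^Q[L\mid\mathcal F_t]$. By right-continuity, $\tilde W+M\ge0$ on $[0,T]$. The process
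$$C_t:=\int_{[0,t]}(S^\theta_u-\tilde S_u)\,dH^\uparrow_u+\int_{[0,t]}\big(\tilde S_u-(1-\lambda)S^\theta_u\big)\,dH^\downarrow_u$$
is nonnegative and nondecreasing, and $C_T\ge\delta|H|$. Integration by parts gives
$$N_t:=\tilde W_t+M_t+C_t=x+M_t+\int_0^t\phi_{u-}\,d\tilde S_u.$$
Since $\phi_-$ is predictable and locally bounded, $N$ is a $Q$-local martingale. As $N\ge C\ge0$, it is a supermartingale, and $E^QC_T\le N_0=x+E^QL$. In particular $C$ is integrable, so $\tilde W=N-M-C$ is a supermartingale. $\square$

In each of the next two sections, the admissible strategies form a convex set $\mathcal A(x)\subset\{H\in\mathbf V:\phi_T=0\}$ containing $0$. The problem is
$$u(x):=\sup_{H\in\mathcal A(x)}J(H),\qquad J(H):=\inf_{\theta\in\Theta}EU\big(W^{\rm liq}_T(\theta,H)\big),\tag{2}$$
for a nondecreasing, concave $U$. The functional $J$ is concave. Hence, when $u(x)$ is finite, the sets
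$$K_n:=\{H\in\mathcal A(x):J(H)\ge u(x)-1/n\},\qquad n\ge1,$$
are non-empty, convex and decreasing.

## 3 Utility functions on $\mathbb R_+$

**Assumption 3.1.** The function $U:(0,\infty)\to\mathbb R$ is concave and nondecreasing.

We set $U(0):=U(0+)\in[-\infty,\infty)$ and $V(y):=\sup_{w>0}(U(w)-wy)$ for $y\ge0$.

**Definition 3.2.** For $x>0$, the set $\mathcal A(x)$ consists of those $H\in\mathbf V$ with $\phi_T=0$ and $W^{\rm liq}_t(\theta,H)\ge0$ a.s., for all $t$ and $\theta$.

We recall the dual problem of [5]. For $y>0$, a *deflator* for model $\theta$ is a pair of strictly positive processes $(Y^0,Y^1)$ with $Y^0_0=y$ and $(1-\lambda)S^\theta\le Y^1/Y^0\le S^\theta$, such that $W(\theta,H)Y^0+\phi Y^1$ is a càdlàg supermartingale for every netted $H$ with $W^{\rm liq}(\theta,H)\ge0$. Let $\mathcal D^\theta(y)$ be the set of the terminal values $Y^0_T$, and put
$$v^\theta(y):=\inf_{h\in\mathcal D^\theta(y)}EV(h).$$
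The supermartingales in this definition start at or below $xy$. Together with Remark 2.1, this gives
$$E[hW_T(\theta,H)]\le xy\quad\text{for all }H\in\mathcal A(x)\tag{3}$$
whenever $h\in\mathcal D^\theta(y)$. We use nothing else about deflators.

**Theorem 3.3.** *Let $x>0$, let Assumption 3.1 hold, and suppose that some model admits a $\lambda$-SCPS. Suppose also that either $v^\theta(y)<\infty$ for all $\theta\in\Theta$ and $y>0$, or $U$ is bounded above. Then $u(x)$ is finite and $J(H^*)=u(x)$ for some $H^*\in\mathcal A(x)$.*

*Proof.* For every $\theta$ and $y>0$ there is a random variable $h\ge0$ satisfying (3) and $EV(h)^+<\infty$. In the first case take a suitable element of $\mathcal D^\theta(y)$, and in the second take $h=0$. By the definition of $V$,
$$U(w)-hw\le V(h)^+,\qquad w\ge0.\tag{4}$$
So the expectations in (2) are well defined, and $U(x)\le u(x)\le EV(h)^++xy<\infty$.

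Apply Lemma 2.4 to the SCPS with $L=0$. It gives $E^Q[\delta|H|]\le x$ on $\mathcal A(x)$. By Lemma 2.3 we may use Lemma 6.1 with $\eta=\delta\,dQ/dP$, and we obtain $H^n\in K_n$ and a limit $H^*$. Then $\phi_T^*=0$, and $W^{\rm liq}_t(\theta,H^*)\ge0$ a.s. for every $\theta$ and every $t$ in a dense set containing $T$. By right-continuity, $H^*\in\mathcal A(x)$.

Fix $\theta$ and $y>0$, and take $h$ as above. We have $X_n:=W_T(\theta,H^n)\to X:=W_T(\theta,H^*)$ a.s. By (3) and Fatou's lemma, which applies by (4),
$$\begin{aligned}
u(x)\le\limsup_nEU(X_n)&\le xy+\limsup_nE[U(X_n)-hX_n]\\
&\le xy+E[U(X)-hX]\le xy+EU(X).
\end{aligned}$$
Letting $y\downarrow0$ and taking the infimum over $\theta$ gives $J(H^*)\ge u(x)$. $\square$

**Remark 3.4.** This contains both assertions of Theorem 3.6 in [5]. For unbounded $U$, that theorem assumes a $\mu$-CPS $(\tilde S,Q)$ for every model and every $0<\mu<\lambda$. Any one of these yields the $\lambda$-SCPS $(c\tilde S,Q)$, where $(1-\lambda)/(1-\mu)<c<1$.

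## 4 Utility functions on $\mathbb R$

**Assumption 4.1.** The function $U:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $U(0)=0$ and $b:=\sup U<\infty$. With $V(y):=\sup_{w\in\mathbb R}(U(w)-wy)$ for $y>0$,
$$\lim_{w\to-\infty}\frac{U(w)}w=\infty,\qquad\limsup_{y\to\infty}\frac{V(2y)}{V(y)}<\infty.\tag{5}$$

We have $V\ge U(0)=0$, and the first condition in (5) makes $V$ finite. Considering $w\ge0$ and $w<0$ separately shows that $V(y)\le\max\{b,V(y_0)\}$ for $y\le y_0$. The second condition therefore gives a constant $\kappa$ such that
$$V(2y)\le\kappa(1+V(y)),\qquad y>0.\tag{6}$$
A $\lambda$-CPS $(\tilde S,Q)$ has *finite entropy* if $EV(dQ/dP)<\infty$.

**Definition 4.2.** For $x\in\mathbb R$, the set $\mathcal A(x)$ consists of those $H\in\mathbf V$ with $\phi_T=0$ such that $\tilde W(\theta,H)$ is a $Q$-supermartingale for every $\theta$ and every finite-entropy $\lambda$-CPS $(\tilde S,Q)$ of model $\theta$.

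The next result contains Theorem 4.7 of [5], which assumes a finite-entropy $\lambda$-SCPS in every model.

**Theorem 4.3.** *Let $x\in\mathbb R$, let Assumption 4.1 hold, and suppose that some model admits a $\lambda$-SCPS of finite entropy. Then $u(x)$ is finite and $J(H^*)=u(x)$ for some $H^*\in\mathcal A(x)$.*

*Proof.* Clearly $U(x)\le u(x)\le b$. Consider any $\theta$ and any finite-entropy $\lambda$-CPS $(\tilde S,Q)$ for that model. Write $Z:=dQ/dP$, and let $L^H:=W_T(\theta,H)^-$ be the terminal loss of $H$. For $H\in K_1$, the supermartingale property and $\phi_T=0$ give
$$\tilde W_t(\theta,H)\ge-E^Q[L^H\mid\mathcal F_t],\qquad t\in[0,T].\tag{7}$$
Moreover $U(W_T(\theta,H))\le b+U(-L^H)$. Thus the nonnegative variable $-U(-L^H)$ has expectation at most $c:=b-u(x)+1$.

For $k=1,2,4,\dots$, the variable $V(kZ)$ is integrable by (6), and Fenchel's inequality reads $kZL^H\le V(kZ)-U(-L^H)$. Hence
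$$\sup_{H\in K_1}E[ZL^H1_B]\le\frac{E[V(kZ)1_B]+c}{k},\qquad B\in\mathcal F.\tag{8}$$
The right side is finite for $B=\Omega$. It becomes arbitrarily small if we first take $k$ large and then $P(B)$ small. So $\{ZL^H:H\in K_1\}$ is uniformly integrable.

Apply this first to the given SCPS. By (7), (8) and Lemma 2.4, $E^Q[\delta|H|]$ is bounded on $K_1$. Lemmas 2.3 and 6.1, with $\eta=\delta Z$, provide $H^n\in K_n$, a limit $H^*$ with $\phi^*_T=0$, and a dense set $I\ni T$ of convergence times.

Now let $\theta$ and the finite-entropy $\lambda$-CPS be arbitrary again. We have $L^{H^n}\to L^{H^*}$ almost surely, and hence in $L^1(Q)$ by uniform integrability. For $t\in I$, both sides of (7) therefore converge in probability along $H^n$, and (7) holds for $H^*$. By Lemma 2.4, $\tilde W(\theta,H^*)$ is a $Q$-supermartingale. Thus $H^*\in\mathcal A(x)$.

Finally, since $U\le b$, Fatou's lemma gives for every $\theta\in\Theta$
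$$EU(W_T(\theta,H^*))\ge\limsup_nEU(W_T(\theta,H^n))\ge u(x).\qquad\square$$

**Example 4.4.** Theorem 4.3 would fail if the initial trade allowed in [5] were forbidden. Take one model, with $T=2$, $\lambda=3/4$ and $U(w)=1-e^{-w}$. The only randomness is a variable $\xi\in\{0,1\}$, revealed at time $1$, with $P(\xi=1)=3/4$. Let
$$(S_t,\tilde S_t)=\begin{cases}(1+t,\ 3/4),&t<1,\\ \big(2+4\xi(t-1),\ (5+9\xi)/8\big),&t\ge1.\end{cases}$$
With $Q(\xi=1)=1/9$, the pair $(\tilde S,Q)$ is a finite-entropy $\lambda$-SCPS. All strategies are bounded, so those with $\phi_T=0$ are admissible by Lemma 2.4.

The expected terminal bid is $5/4$. Hence a small purchase at time $1/8$, sold at time $2$, is better than not trading. A strategy that buys nothing before time $1$ is no better than not trading, since it pays at least $2$ per share and receives at most $3/2$. An optimizer among strategies with $H_0=0$ would thus have to buy during $(0,1)$. Moving these purchases from time $t$ to time $t/2$ strictly improves it, a contradiction.

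## 5 Conclusions

Both existence theorems follow from one volume bound, one selection of strategies and Fenchel's inequality. Small dual variables control the gains in Theorem 3.3, and large ones control the losses in Theorem 4.3. The selection is made once, using a single model. Every later estimate applies to that same sequence, so no structure on $\Theta$ is needed.

Continuity of prices is used in Lemmas 2.3 and 6.1. We make no claim about the càdlàg setting of [6].

## 6 Appendix: selecting a convergent sequence of strategies

**Lemma 6.1.** *Let $K_1\supset K_2\supset\cdots$ be non-empty convex subsets of $\mathbf V$. Suppose that $\sup_{H\in K_1}E[\eta|H|]<\infty$ for some random variable $\eta$ with $\eta>0$ a.s. Then there are $H^n\in K_n$, $H^*\in\mathbf V$ and a dense set $I\subset[0,T]$ containing $T$ such that, for all $t\in I$ and $\theta\in\Theta$,*
$$\phi^n_t\to\phi^*_t\quad\text{and}\quad W_t(\theta,H^n)\to W_t(\theta,H^*)\quad\text{a.s.}$$

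*Proof.* Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Regard a strategy as a nonnegative measurable function on $\Omega\times[0,T]\times\{\uparrow,\downarrow\}$. Equip this space with the product $m$ of $P$, $\nu$ and counting measure, and put $\Gamma(H):=\int e^{-2H}dm$.

The numbers $\gamma_n:=\inf_{K_n}\Gamma$ increase to a finite limit $\gamma$. Choose $H^n\in K_n$ with $\Gamma(H^n)\to\gamma$. For $k\ge n$ the midpoint of $H^n$ and $H^k$ lies in $K_n$, so
$$\int\big(e^{-H^n}-e^{-H^k}\big)^2dm=\Gamma(H^n)+\Gamma(H^k)-2\Gamma\Big(\frac{H^n+H^k}2\Big)\le\Gamma(H^n)+\Gamma(H^k)-2\gamma_n.$$
Thus $(e^{-H^n})$ is Cauchy in $L^2(m)$. Passing to a subsequence, which preserves $H^n\in K_n$, we may assume that $H^n$ converges $m$-a.e. in $[0,\infty]$.

Define $G:=\liminf_nH^n$ at every point. Its two components are adapted and nondecreasing. Fatou's lemma gives $E[\eta(G^\uparrow_T+G^\downarrow_T)]<\infty$, so they are finite outside a $P$-null set, on which we redefine them as $0$. Set $H^*_t:=G_{t+}$ for $t<T$ and $H^*_T:=G_T$. Since the filtration is right-continuous, $H^*\in\mathbf V$.

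A monotone path has at most countably many discontinuities. So, for almost every $\omega$, we have $H^n_t(\omega)\to H^*_t(\omega)$ for $\nu$-almost every $t$. By Fubini's theorem,
$$I:=\{t\in[0,T]:H^n_t\to H^*_t\text{ a.s.}\}$$
has full $\nu$-measure. It is therefore dense and contains $T$.

Fix $t\in I$. Then $\phi^n_t\to\phi^*_t$ a.s. For almost every $\omega$, the distribution functions of the measures $dH^{n,\uparrow}(\omega)$ on $[0,t]$ converge to that of $dH^{*,\uparrow}(\omega)$ on a dense set containing the endpoint $t$. Hence these measures converge weakly on $[0,t]$, and the same holds for sales. Since $S^\theta$ has continuous paths, $W_t(\theta,H^n)\to W_t(\theta,H^*)$ a.s. $\square$
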